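# Filling a convex flat layer with nearly minimal kinetic energy and inertia: application to 3D printing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tool of width $\varepsilon$ has to cover a convex plane region in a prescribed time. The cost is the time integral of the kinetic energy and the weighted squared inertia force. Both the trajectory and the law of motion are free. Let $\ell$ be the acceleration length of the tool, and let $w$ and $P$ be the minimal width and the perimeter of the region. For small $\ell/w$ and $\varepsilon P\le\ell^2$, the least loss relative to an ideal uniform filling is found up to absolute constant factors. It is $\ell D+\ell^2\log(w/\ell)$, where $D$ is an explicit distance from the region to the family of stadiums. The lower bound covers all trajectories, including self-crossing ones. Its order is attained by parallel lines or by a clipped racetrack pattern. For a disc or a stadium, a spiral is asymptotically optimal with the exact constant.

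Keywords: infill pattern, minimal inertia, minimal kinetic energy, covering trajectory, raster, spiral, 3D printing.

The best law of motion along a given trajectory has been studied for many criteria. Mukanova, Akhmetzhanov and Azimova [1] minimize kinetic energy plus weighted inertia forces. Minimum-time versions are treated in [2], [3]. It is observed in [1] that a 3D printer fills a layer along many parallel lines, and it is proposed to optimize the motion on each line. This leaves open whether parallel lines are the right trajectory, and how much any other trajectory could save.

Many filling patterns have been designed to reduce braking; see the survey [4], the spirals of [5] and the choice of sweep direction in [6]. Rigorous results concern the length of covering tours [7], the number of turns [8], the number of straight strips [9], and visits to finite point sets [10]. We know of no earlier lower bound for the inertial loss that holds for all covering trajectories and matches a construction.

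Here such a bound is proved for every convex layer. The proof borrows from the theory of stripe patterns. The vector fields in Lemmas 5 and 6 are localized versions of the entropies of [11], [12]. For oriented fields, rigidity of the disc was proved in [13] and quantified in [14]. Qualitative rigidity results for unoriented fields are in [15], [16]. Lemma 3 uses a weak-type estimate in the manner of [17], Lemma 4 uses the mollification identity of [18], and the logarithm is analogous to the vortex energy of [19]. The new steps are the passage from an arbitrary covering motion to a line field, and an estimate of sharp order for the distance to a stadium.

Let $\Omega$ be a compact convex plane set with area $|\Omega|>0$, perimeter $P$ and minimal width $w$. The model is as follows:

A) the tool is a material point of mass $m$, as in [1];

B) at each moment it covers the closed disc of diameter $\varepsilon$ around it;

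C) it may stop, cross its own track, leave $\Omega$, and start and finish anywhere.

A *filling* is a motion $x\in W_2^2([0,T];\mathbb R^2)$ with $\dot x(0)=\dot x(T)=0$ that covers $\Omega$. Its cost is the functional of [1]:

$$J=\frac m2\int_0^T|\dot x|^2dt+\frac{\alpha m^2}2\int_0^T|\ddot x|^2dt. \tag{1}$$

***Formulation of the filling problem***: *given $\Omega$, $\varepsilon$ and $T$, find the infimum of (1) over all fillings.*

An ideal filling, without overlaps or inertia, would have speed $V=|\Omega|/(\varepsilon T)$ and cost $J_0=mV^2T/2$. The length $\ell=V\sqrt{\alpha m}$ is the scale of the acceleration zone in the straight-line solution of [1]. Choose the time unit so that $V=1$. Write $v=|\dot x|$, and let $L$ be the length of the trajectory. Expanding $(1-v)^2$ gives $J=J_0(1+\mathcal E/|\Omega|)$, where

$$\mathcal E=\mathcal A+2(\varepsilon L-|\Omega|),\qquad \mathcal A=\varepsilon\int\big((1-v)^2+\ell^2|\ddot x|^2\big)dt. \tag{2}$$

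We call $\mathcal E$ the *loss* and denote its infimum by $\mathcal E_*$. The $\varepsilon/2$-neighbourhood of any curve of length $L$ has area at most $\varepsilon L+\pi\varepsilon^2/4$. Hence

$$\varepsilon L-|\Omega|\ge-\pi\varepsilon^2/4. \tag{3}$$

Identify the plane with $\mathbb C$ and put $\nu_\theta=e^{i\theta}$, $\tau_\theta=ie^{i\theta}$. Let $B$ be the closed unit disc and $h(\theta)=\max_{y\in\Omega}y\cdot\nu_\theta$. For a segment $S$, possibly a point, with support function $h_S$, define

$$D_S=\int_0^{2\pi}|h'-h_S'|\,d\theta,\qquad D=\min_S D_S. \tag{4}$$

Thus $D=0$ exactly when $\Omega$ is a *stadium* $S+rB$. Discs count as stadiums.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every convex $\Omega$ with $\ell\le cw$ and $\varepsilon P\le\ell^2$,*

$$c\Big(\ell D+\ell^2\log\frac w\ell\Big)\le\mathcal E_*\le C\Big(\ell D+\ell^2\log\frac w\ell\Big).$$

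*For the lower bound, $\varepsilon P\le\ell^2$ may be weakened to $\varepsilon\le\ell$.*

**Theorem 2.** *For each $\delta>0$ there is $C_\delta$ such that, for every convex $\Omega$ and $\varepsilon\le\ell\le w$,*

$$\mathcal E_*\ge(2\pi-\delta)\,\ell^2\log\frac w\ell-C_\delta\ell^2.$$

*If $\Omega$ is a stadium, $\ell\le w/2$ and $\varepsilon P\le\ell^2$, then a spiral filling has $\mathcal E\le2\pi\ell^2\log(w/\ell)+C\ell^2$.*

Both proofs use the inequality

$$|h-h_S-w/2|\le D_S/2. \tag{5}$$

To see it, add the values of $h-h_S$ at two opposite directions. The sum is at least $w$ for the direction perpendicular to $S$, and at most $w$ for the direction of minimal width. So $h-h_S$ takes the value $w/2$, and its oscillation is at most $D_S/2$.

We begin with the constructions. A *raster* is a filling in which every chord cut from $\Omega$ by a family of parallel lines with spacing $\varepsilon$ is part of a straight run from rest to rest.

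**Lemma 1.** *Let $\ell\le w$ and $\varepsilon P\le\ell^2$. There is a raster with $\mathcal E\le2\ell w+C\ell\sqrt{\ell w}$. If $S+\ell B\subset\Omega$ and $D_S\le2w$, there is a filling with*

$$\mathcal E\le\ell D_S+2\pi\ell^2\log\frac w\ell+C\ell\big(\ell+\sqrt{\ell D_S}\big). \tag{6}$$

*Proof.* Note that $\varepsilon\le\ell$. At first we ignore the prescribed duration, and denote the resulting value of (2) by $\mathcal E'$.

The motion consists of *strokes*. An arc of length $\Lambda$ and curvature $\kappa$ is passed with speed $1-e^{-t/\ell}$ up to its midpoint, and symmetrically afterwards. The top speed $v_1$ satisfies $v_1^2\le\min(1,\Lambda/\ell)$. The stroke adds to $\mathcal A/\varepsilon$ the amount

$$2\ell v_1(2-v_1)+\ell^2\!\int\kappa^2v^3ds\le\min\big(2\ell,4\sqrt{\Lambda\ell}\big)+\ell^2\!\int\kappa^2v^3ds. \tag{7}$$

Its duration exceeds $\Lambda$ by $2\ell v_1$, which is at most this amount.

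Put $K=\Omega+\frac\varepsilon2B$ and $u=\operatorname{dist}(\cdot,S)$. Let $r_0,r_1$ be the minimum and maximum of $u$ on $\partial K$. Then $r_0\ge\ell$, and $r_1\le2w$ by (5).

*The inner spiral.* Take $S$ horizontal and draw the lanes $S+(0,j\varepsilon)$, $j\in\mathbb Z$. Join by semicircles the right ends of lanes $j,-j$ for $j\ge1$, and the left ends of lanes $-j,j+1$ for $j\ge0$. The first $\lceil r_0/\varepsilon\rceil+3$ turns of this spiral cover $\{u\le r_0+\varepsilon\}$. Their length is at most $|\{u\le r_0\}|/\varepsilon+CP$.

In the first $\lceil\ell/\varepsilon\rceil$ turns, make each lane and each semicircle a separate stroke. For each of them (7) is at most $C\ell$. Pass the remainder in one stroke. Summing $\int\kappa^2ds=\pi/r$ over its semicircles shows that the whole spiral adds at most $2\pi\ell^2\log(r_0/\ell)+C\ell^2$ to $\mathcal A$.

*The outer arcs.* The rest of $\Omega$ is covered from the parts in $K$ of the curves $u=r_0+(j+\xi)\varepsilon$, $j\ge0$. Choose $\xi\in(0,1)$ uniformly at random. Almost surely these parts are finitely many arcs, with an even number $n_\xi$ of distinct endpoints on $\partial K$. By the coarea formula their mean total length is $|K\cap\{u>r_0\}|/\varepsilon$, and the mean of $\varepsilon n_\xi$ is the variation of $u$ along $\partial K$.

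This variation is at most $D_S$. Indeed, at a local extremum of $u|_{\partial K}$ the vector $\nabla u$ equals the outer normal $\nu_\theta$, so $u=h(\theta)+\varepsilon/2-h_S(\theta)$ there. Moreover, $\theta$ is monotone along $\partial K$.

Pass each arc in one stroke. On average the arcs add at most $\ell D_S+2\pi\ell^2\log(r_1/r_0)+C\ell^2$ to $\mathcal A$.

*The connections.* Join consecutive endpoints on $\partial K$ by chords, and double every second chord. The chords and arcs form a connected graph with all degrees equal to 4. Follow an Euler circuit of it, and use one further straight stroke to reach it from the spiral.

The added length is at most $CP$. By (7) and the Cauchy–Schwarz inequality, the mean addition to $\mathcal A$ is at most $C\sqrt{\varepsilon P\ell D_S}+2\varepsilon\ell$. Since $|K|-|\Omega|\le C\varepsilon P$, some $\xi$ gives (6) for $\mathcal E'$.

For the raster, omit the spiral and take for $u$ the coordinate across the minimal width. Its variation on $\partial K$ is $2(w+\varepsilon)$, and the same argument applies.

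*The duration.* Let $T'$ be the duration obtained. If $T'\le T$, add a pause. Since $T'\ge L$, this costs at most $\ell^2$ by (3).

Otherwise $T'=(1+\beta)T$ with $\beta>0$. We have $\varepsilon(T'-L)\le\mathcal A$, so $\beta|\Omega|\le\mathcal E'+\ell^2\le C\ell w$. As $|\Omega|\ge w^2/2$, it follows that $\beta\le C\ell/w$. Speed the motion up by the factor $1+\beta$. Because $v\le1$, the loss becomes at most $\mathcal E'+\beta^2|\Omega|+C\beta\mathcal A\le\mathcal E'+C\ell^2$. ∎

We turn to the lower bounds. Let $\varepsilon\le\ell$, take an arbitrary filling, and fix $\delta\in(0,1/4)$. Until the end of the proofs, $C$ may depend on $\delta$ and on nothing else. Put

$$E=\mathcal E+3\ell^2,\qquad\eta=E/\ell.$$

By (2) and (3), we have $\mathcal A\le E$, $\varepsilon L\le|\Omega|+E$ and $\eta\ge\ell$. Write $d=\operatorname{dist}(\cdot,\Omega)$, $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$.

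The first step replaces the motion by a field of directions obeying a balance of forces. Neighbouring tracks may be passed in opposite senses, so we work with the complex square of the normal.

**Lemma 2.** *There is a measurable unit field $\nu$, equal to $\nabla d$ outside $\Omega$, such that $q=\nu^2$ satisfies*

$$\partial q=k\nu+F+\partial R_1+\bar\partial R_2 \tag{8}$$

*in the sense of distributions in $\{d<7\ell\}$. Here $k$ is a real function, $F$ is a complex measure, and*

$$\int k^2\le(1-2\delta)^{-4}E/\ell^2,\qquad\|F\|\le C\eta,\qquad\|R_1\|_1+\|R_2\|_1\le CE. \tag{9}$$

*Proof.* Call a component of $\{t:v>1-2\delta\}$ *fast* if $v$ reaches $1-\delta$ on it. Since $(1-v)^2+\ell^2\dot v^2\ge2\ell|1-v||\dot v|$, the number $n$ of fast components satisfies $\varepsilon n\le C\eta$.

Elsewhere $v<1-\delta$. So the rest of the trajectory consists of $n+1$ curves of total length at most $CE/\varepsilon$, and these cover an area of at most $CE$.

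Parametrize the fast arcs by arclength $s$, with tangent $\mathbf t$, normal $\mathbf n$ and $\mathbf t'=\kappa\mathbf n$. On the set $\Pi$ of pairs $(s,\xi)$ with $|\xi|\le\varepsilon/2$, put

$$\Psi=x(s)+\xi\mathbf n(s),\qquad g=1-\xi\kappa,\qquad\text{so that }\partial_s\Psi=g\mathbf t.$$

The area formula holds with Jacobian $|g|$, because $\Psi$ becomes Lipschitz when $s$ is replaced by $\int(1+|\kappa|)ds$. From $|\ddot x|^2dt\ge\kappa^2v^3ds$ and $|g|\le g+\xi^2\kappa^2$ we get

$$\int_\Pi\kappa^2\le(1-2\delta)^{-3}E/\ell^2,\qquad\int_\Pi|g|\le|\Omega|+CE. \tag{10}$$

Let $N(y)$ be the number of preimages of $y$ under $\Psi$. If $y\in\Omega$ is not covered by the slow curves, its nearest point on the trajectory is interior to a fast arc, so $N(y)\ge1$. Together with (10) this gives $\int|N-1_\Omega|\le CE$.

Let $\Pi_0\subset\Pi$ be the set where $\Psi\in\Omega$, $N(\Psi)=1$ and $\varepsilon|\kappa|\le\delta$. The map $\Psi$ is a bijection of $\Pi_0$ onto a set $G\subset\Omega$. The bound on $N$, and Chebyshev's inequality applied to (10), yield

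$$|\Omega\setminus G|+\int_{\Pi\setminus\Pi_0}(1+|g|)\le CE,\qquad\text{hence}\qquad\int_{\Pi\setminus\Pi_0}|\kappa|\le C\eta. \tag{11}$$

On $G$ define $\nu=\mathbf n$ and $k=-\kappa/g$ through this bijection. Put $\nu=1$ on $\Omega\setminus G$, and $k=0$ off $G$. Then $\int k^2=\int_{\Pi_0}\kappa^2/g$ obeys (9).

For a smooth test field $Y$, integration by parts in $s$ gives

$$\int_\Pi g\,\mathbf t\otimes\mathbf t:\nabla Y(\Psi)=-\int_\Pi\kappa\,\mathbf n\cdot Y(\Psi)+\text{end terms}.$$

The end terms integrate $Y$ against a measure of mass at most $2n\varepsilon$. With $\tau=i\nu$, it follows from (11) that

$$-\operatorname{div}(1_\Omega\,\tau\otimes\tau)=k\nu+F_0+\operatorname{div}R,\qquad\|F_0\|\le C\eta,\quad\|R\|_1\le CE.$$

Outside $\Omega$, the field $\tau\otimes\tau$ is the superposition of the tangent tensors of the closed convex curves $d=r$. Each has total curvature $2\pi$. So the divergence of this exterior part is a measure of mass $14\pi\ell\le C\eta$ in $\{d<7\ell\}$. Finally,

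$$2\,\tau\otimes\tau=\mathrm{Id}-\begin{pmatrix}\operatorname{Re}q&\operatorname{Im}q\\ \operatorname{Im}q&-\operatorname{Re}q\end{pmatrix},$$

so $-\operatorname{div}(\tau\otimes\tau)=\partial q$. Adding the two parts gives (8). ∎

Equation (8) is elliptic. Together with $|q|=1$, this forces nearby tracks to be nearly parallel.

**Lemma 3.** *Let $B_r$ be the open disc of radius $r$ about the origin. Suppose $|q|=1$ and $\partial q=f+F+\partial R_1+\bar\partial R_2$ in $B_4$. Put $\sigma=\|f\|_2^2+\|F\|+\|R_1\|_1+\|R_2\|_1$, with norms taken over $B_4$. Then $\int_{B_1}|q-q_0|^2\le C\sigma$ for some constant $q_0$.*

*Proof.* We may assume that $\sigma$ is small. Extend the data by zero. Let $\mathcal C$ be convolution with $1/(\pi\bar z)$, the fundamental solution of $\partial$. In $B_4$,

$$q=H+\mathcal Cf+e,\qquad e=\mathcal CF+R_1+\bar\partial\mathcal CR_2,$$

where $H$ is antiholomorphic. We have $\int_{B_4}|\mathcal Cf|^2\le C\sigma$.

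The operator $\bar\partial\mathcal C$ is a Calderón–Zygmund singular integral, so $|\{|\bar\partial\mathcal CR|>t\}|\le C\|R\|_1/t$ for smooth compactly supported $R$ [20, Ch. II]. The displayed identity shows that $\bar\partial\mathcal CR_2$ is locally integrable in $B_4$. Mollifying $R_2$ and passing to the limit, we obtain $|\{|e|>t\}\cap B_4|\le C\sigma/t$.

Therefore $\int_{B_4}|H|^{1/2}\le C$. Since $|H|^{1/2}$ is subharmonic, $|H|\le C$ in $B_3$. Hence

$$\int_{B_3}(1-|H|)^2\le\int_{B_3}|q-H|^2\le C\int_{B_3}\big(|\mathcal Cf|^2+\min(|e|^2,1)\big)\le C\sigma.$$

The gradient of $H$ is bounded in $B_{5/2}$, so for small $\sigma$ we have $|H|\ge1/2$ in $B_2$. Then $\log|H|$ is harmonic in $B_2$, with $L_2$ norm at most $C\sqrt\sigma$. Consequently $|\nabla H|\le C|\nabla\log|H||\le C\sqrt\sigma$ in $B_1$. Take $q_0=H(0)$. ∎

**Lemma 4.** *There is a Lipschitz map $Q:\mathbb C\to B$ with $Q=q$ on $\{d\ge3\ell\}$ and $\int_\Omega|Q-q|^2\le CE$. Writing $Q=|Q|e^{2i\vartheta}$, with $\vartheta$ defined modulo $\pi$, the measure*

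$$\mu=1_{\{|Q|>1/4\}}\big(|\nu_\vartheta\cdot\nabla\vartheta|+|\nabla|Q||\big)\,dy$$

*has total mass at most $C\eta$.*

*Proof.* Let $\omega(y)$ be the mean of $|q(z)-q(z')|^2$ over $z,z'\in y+\ell B$. Apply Lemma 3, rescaled, to the disc of radius $4\ell$ about $y$, and integrate in $y$. By (9),

$$\int_{\{d<3\ell\}}\omega\le C\Big(\ell^2\!\int k^2+\ell\|F\|+\|R_1\|_1+\|R_2\|_1\Big)\le CE. \tag{12}$$

Let $\phi$ be a standard mollifier at scale $\ell$, supported in $\ell B$. On $\{d\le2\ell\}$ put $Q=\phi*q$. The bound on $Q-q$ follows from (12). Differentiating the identity

$$1-|Q(y)|^2=\frac12\iint\phi(y-z)\phi(y-z')|q(z)-q(z')|^2dz\,dz'$$

gives $|\nabla|Q||\le C\omega/\ell$ where $|Q|>1/4$. On the same set, a direct calculation gives

$$|Q|\,\nu_\vartheta\cdot\nabla\vartheta=\operatorname{Im}(e^{-i\vartheta}\partial Q)+\tfrac12\tau_\vartheta\cdot\nabla|Q|.$$

Since $k$ is real and

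$$|\operatorname{Im}(e^{-i\vartheta(y)}\nu(z))|=\tfrac12|q(z)-e^{2i\vartheta(y)}|\le|q(z)-Q(y)|,$$

the mollified equation (8) implies

$$|\operatorname{Im}(e^{-i\vartheta}\partial Q)|\le C\sqrt{(\phi*k^2)\,\omega}+\phi*|F|+|\nabla\phi|*(|R_1|+|R_2|).$$

By (9) and (12), all these terms have integral at most $C\eta$.

In the collar $2\ell<d<3\ell$, interpolate linearly in $d$ between $\phi*q$ and $q$. The integral of $|\nabla q|$ over $\{\ell<d<4\ell\}$ is $12\pi\ell$. So the integral of $|\nabla Q|$ over the collar is at most $C\ell\le C\eta$. Beyond the collar $\mu=0$, because $\nabla d$ is constant along the normals of $\Omega$. ∎

The smallness of $\mu$ means that the level curves of $\vartheta$ are nearly straight. We now convert this into information about $\Omega$.

Let $\lambda(\theta)$ be the Lebesgue density of the image of $\mu$ under $\vartheta$. It is $\pi$-periodic, exists almost everywhere, and satisfies $\int_0^\pi\lambda\le C\eta$. For a point $M$ put

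$$\Delta_M(\theta)=|h'(\theta)-M\cdot\tau_\theta|.$$

This is the distance from $M$ to the normal line of $\Omega$ with outward direction $\nu_\theta$.

For an open interval $I$ of length at most $\pi$, consider the open set where $|Q|>1/4$ and $\vartheta\in I$ modulo $\pi$. Its part in $\{d>3\ell\}$ consists of two opposite sectors. Let $W_I$ be the component that contains the sector where $\nabla d=\nu_\theta$ with $\theta\in I$. On $W_I$ we take $\vartheta\in I$.

Call $I$ *free* if $W_I\cap W_{I+\pi}=\emptyset$. The empty interval also counts as free. Subintervals of free intervals, and their shifts by $\pi$, are free. An increasing union of free intervals is free, because a connecting path is compact. Moreover,

$$\text{for }\theta_1<\theta_2<\theta_1+\pi,\text{ at least one of }(\theta_1,\theta_2),\ (\theta_2,\theta_1+\pi)\text{ is free.} \tag{13}$$

Otherwise a large convex set $\{d\le r\}$ would contain two disjoint paths joining interlacing pairs of its boundary points, which is impossible.

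Fix a Lipschitz function $\zeta$ with values in $[0,1]$, equal to 0 on $[0,1/4]$ and to 1 on $[1/2,1]$. For bounded $\psi$ on $I$ with $\int_I\psi(\theta)\nu_\theta\,d\theta=0$, set

$$\Phi(\vartheta)=\int_{\inf I}^\vartheta\psi(\theta)\nu_\theta\,d\theta,\qquad Z=1_{W_I}\,\zeta(|Q|)\,\Phi(\vartheta).$$

The field $Z$ vanishes on $\partial W_I$ and is Lipschitz in the whole plane. By the chain rule,

$$\int|\operatorname{div}Z|\le\int_{W_I}|\psi(\vartheta)|\,d\mu+C\|\psi\|_1\eta. \tag{14}$$

**Lemma 5.** *Every free interval $I$ has a centre, that is, a point $M$ with $\int_I\Delta_M\le C\eta$.*

*Proof.* On the curve $d=4\ell$, the field $Z$ is supported on the arc with normal angles in $I$. Let $y(\theta)$ be the point of this curve with normal $\nu_\theta$, so that $y(\theta)\cdot\tau_\theta=h'(\theta)$ almost everywhere. The outward flux of $Z$ is

$$\int i\Phi\cdot dy=-\int_I\psi(\theta)\,\tau_\theta\cdot y(\theta)\,d\theta=-\int_I\psi h'.$$

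By (14), $|\int_I\psi h'|\le C\eta\|\psi\|_\infty$ for every bounded $\psi$ orthogonal to $\cos$ and $\sin$. By duality, the distance in $L_1(I)$ from $h'$ to the span of these two functions is at most $C\eta$. ∎

**Lemma 6.** *Let $I$, free or not, have length $6\gamma\le\pi/4$. For almost every $\theta_1$ in its middle third and every point $M$,*

$$\big|\{t>0:M+t\nu_{\theta_1}\notin W_I\}\big|\le C_\gamma\Big(\eta+\lambda(\theta_1)+\Delta_M(\theta_1)+\int_I\Delta_M\Big),$$

*where $C_\gamma$ depends only on $\gamma$ and $\delta$.*

*Proof.* Use only angles at which $\lambda$ and $h'$ exist. Choose $\theta_0$ in the first sixth of $I$ and $\theta_2$ in the last sixth so that

$$\lambda(\theta_0)+\lambda(\theta_2)+\Delta_M(\theta_0)\le C_\gamma\Big(\eta+\int_I\Delta_M\Big).$$

Write $\nu_j,\tau_j$ for the vectors at $\theta_j$. Put

$$\Phi=-\frac{\nu_0}{\sin(\theta_1-\theta_0)}\ \text{ on }(\theta_0,\theta_1),\qquad\Phi=\frac{\nu_2}{\sin(\theta_2-\theta_1)}\ \text{ on }(\theta_1,\theta_2),$$

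with $\Phi=0$ outside $[\theta_0,\theta_2]$ and mean values at the jumps. Then $\Phi\cdot\tau_1\le1$ and $\Phi\cdot\tau_0\ge0$ everywhere.

The jump of $\Phi$ at $\theta_j$ is parallel to $\nu_j$. So $\Phi$ corresponds to a combination $\psi$ of three point masses. Spread each mass uniformly over $(\theta_j-\beta,\theta_j+\beta)$, which preserves $\int\psi\nu_\theta=0$. Apply (14) and let $\beta\to0$. By dominated convergence, the flux of $Z$ out of any bounded Lipschitz domain is at least

$$-C_\gamma\big(\eta+\lambda(\theta_0)+\lambda(\theta_1)+\lambda(\theta_2)\big).$$

Take the domain bounded by the rays from $M$ in the directions $\nu_0,\nu_1$ and by the curve $d=r$, with $r$ large. Let $t_1$ be the length of its side along $\nu_1$.

The outward flux through the side along $\nu_0$ is nonpositive. The flux through the side along $\nu_1$ is at most the length of its part in $W_I$. On the curved side, $Z$ equals the constant $-\nu_0/\sin(\theta_1-\theta_0)$, except on end pieces of total length at most $2\Delta_M(\theta_0)+2\Delta_M(\theta_1)$. The flux of this constant field through the curved side is $-t_1$.

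Adding the three fluxes bounds the measure of $\{0<t<t_1:M+t\nu_1\notin W_I\}$ as required. Let $r\to\infty$. ∎

**Lemma 7.** *There is a segment $S$ with $D_S\le C\eta$.*

*Proof.* By (13) we may rotate the axes so that $I_*=(-\pi/4,\pi/4)$ is free. Let $b\in[0,\pi]$ be maximal with $(0,b)$ free. By (13), $(b',\pi)$ is free for every $b'\in(b,\pi)$. So $(b,\pi)$ is free too.

Let $M_+,M_-$ be centres of $I_*$ and $I_*+\pi$. Each of the free intervals $(b-\pi,0)$ and $(0,b)$ either lies in $I_*$ or overlaps it in length $\pi/4$. In the second case its centre is within $C\eta$ of $M_+$. The same reasoning applies after a shift by $\pi$. Hence

$$\int_{b-\pi}^b\Delta_{M_+}+\int_b^{b+\pi}\Delta_{M_-}\le C\eta. \tag{15}$$

Since $\int_0^{2\pi}h'=0$, (15) gives $|(M_+-M_-)\cdot\nu_b|\le C\eta$. After moving $M_-$ by at most $C\eta$, we may suppose that

$$M_+-M_-=\rho\,\nu_{\theta_*},\qquad\theta_*=b-\pi/2,\quad\rho\in\mathbb R.$$

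If $\rho\ge0$, the left side of (15) is exactly $D_S$ for $S=[M_-,M_+]$.

Suppose $\rho<0$. The interval $I=(\theta_*-\pi/8,\theta_*+\pi/8)$ lies in one of $I_*$, $(0,b)$, $(b-\pi,0)$, so it is free. For $0<\beta<\pi/24$, use (15) to choose $\theta_1$ within $\beta$ of $\theta_*$ such that Lemma 6 applies at $\theta_1$ and $\theta_1+\pi$, and

$$\lambda(\theta_1)+\Delta_{M_+}(\theta_1)+\Delta_{M_-}(\theta_1+\pi)\le C\eta/\beta.$$

The point $M'=M_++|\rho|\nu_{\theta_1}$ is within $\beta|\rho|$ of $M_-$. Apply Lemma 6 to $(I,M_+,\theta_1)$ and to $(I+\pi,M',\theta_1+\pi)$. Both rays contain the segment $[M_+,M']$, while $W_I$ and $W_{I+\pi}$ are disjoint. Thus

$$|\rho|\le C\eta/\beta+C\beta|\rho|.$$

A small fixed $\beta$ gives $|\rho|\le C\eta$. We may therefore replace $M_-$ by $M_+$ in (15), which returns us to the case $\rho=0$. ∎

*Proof of Theorems 1 and 2.* Keep $S$, $M_\pm$ and $b$ from the last proof, with $\rho\ge0$. Put $\mathcal L=\log(w/\eta)$. We show that

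$$\int k^2\ge(2\pi-4\delta)\mathcal L-C. \tag{16}$$

This is trivial when $w/\eta$ is bounded. So assume $\eta<w/12$ and $D_S\le w/3$. Then $S+\frac w3B\subset\Omega$ by (5).

Use polar coordinates $y=M_++t\nu_\theta$ for $\theta\in(b-\pi,b)$, and $y=M_-+t\nu_\theta$ for $\theta\in(b,b+\pi)$. They describe two disjoint half-planes. There put $\hat q=e^{2i\theta}$, so that $\partial\hat q=\nu_\theta/t$, and

$$Y=\chi(t)\,a(\theta)\,\nu_\theta/t.$$

Set $Y=0$ elsewhere. The smooth cutoffs $\chi,a$ take values in $[0,1]$. The function $\chi$ is supported in $[\eta,w/3]$, equals 1 on $[2\eta,w/6]$, and has $|\chi'|\le C/t$. The function $a$ vanishes within $\delta/8$ of $b+\pi\mathbb Z$, and has $\int_0^{2\pi}a\ge2\pi-\delta$ and $|a'|\le C$. Thus

$$|\nabla Y|\le C/t^2,\qquad\int|Y|^2\le2\pi\mathcal L,\qquad\int Y\cdot\partial\hat q\ge(2\pi-\delta)\mathcal L-C.$$

For $\gamma<\delta/32$, cover the support of $a$ by the middle thirds of at most $C/\gamma$ intervals of length $6\gamma$ that avoid $b+\pi\mathbb Z$. Integrate Lemma 6 in $\theta_1$ and use (15). On the support of $Y$ we obtain

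$$|q-\hat q|\le12\gamma+2|q-Q|,$$

except on a set of $dt\,d\theta$-measure at most $C_\gamma\eta$. As $t\ge\eta$ there, Lemma 4 and the Cauchy–Schwarz inequality give

$$\int|q-\hat q|\,|\nabla Y|\le C\gamma\mathcal L+C_\gamma+C\sqrt E/\eta\le\delta\mathcal L+C,$$

once $\gamma$ is fixed small enough in terms of $\delta$.

Now test (8) with $Y$. By (9), the terms $F,R_1,R_2$ contribute at most $C$. Consequently

$$(2\pi-2\delta)\mathcal L-C\le\int k\,\nu\cdot Y\le\frac12\int k^2+\pi\mathcal L,$$

which is (16).

Put $z=E/\ell^2\ge1$. Then $\mathcal L=\log(w/\ell)-\log z$ and $2\pi\log z\le\delta z+C$. From (9) and (16),

$$(1+\delta)z\ge(1-2\delta)^4(2\pi-4\delta)\log(w/\ell)-C.$$

Since $\delta$ is arbitrary, this proves the lower bound of Theorem 2. Its upper bound is (6) with $D_S=0$. In that case the construction consists of the spiral alone.

For Theorem 1, fix $\delta$. If $\ell/w$ is small enough, Theorem 2 gives $\mathcal E\ge\pi\ell^2\log(w/\ell)\ge3\ell^2$. Then Lemma 7 gives $\ell D\le CE\le2C\mathcal E$. These two estimates prove the lower bound.

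For the upper bound, use the raster of Lemma 1 if $D\ge w/2$. If $D<w/2$, the minimizing segment satisfies $S+\frac w4B\subset\Omega$ by (5), and (6) applies. ∎

In the following examples $\ell/w$ is small and $\varepsilon P\le\ell^2$. The sign $\asymp$ means equality up to absolute constant factors.

Example 1. Parallel lines. Consider a straight run of length $\Lambda$ from rest to rest. Let $v_1$ be the smaller of 1 and its top speed. The run adds to $\mathcal A/\varepsilon$ at least

$$\max\big\{2\ell\big(1-(1-v_1)^2\big),\ (1-v_1)^2\Lambda\big\}\ge\frac{2\ell\Lambda}{\Lambda+2\ell}.$$

The length of parallel chords of $\Omega$ is a concave function of their position, with maximum at least $w$. So chords of length at least $\sqrt{\ell w}$ occupy a band of width at least $w-\sqrt{\ell w}$. With Lemma 1, the best raster has

$$\mathcal E_{\rm raster}=2\ell w\big(1+O(\sqrt{\ell/w})\big),\qquad\frac{\mathcal E_{\rm raster}}{\mathcal E_*}\asymp\frac{w}{D+\ell\log(w/\ell)}.$$

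Example 2. A disc of radius $r$. By Theorem 2, as $\ell/r\to0$,

$$\frac{\inf J}{J_0}=1+(2+o(1))\frac{\ell^2}{r^2}\log\frac r\ell,$$

and the spiral attains this. The best raster gives $1+(4/\pi+o(1))\,\ell/r$.

Example 3. A rectangle with short side $w$. On each quadrant of directions, $h'=M\cdot\tau_\theta$ for the corresponding vertex $M$. Any $h_S'$ is a single sinusoid on some half-circle, and this half-circle overlaps two quadrants by at least $\pi/4$ each. Hence $D\ge cw$, and parallel lines have loss within an absolute factor of the optimum.

They are nevertheless not asymptotically optimal. Let $S$ be the long middle line, shortened by $w/2$ at each end. Then $h-h_S=\frac w2(|\cos\theta|+|\sin\theta|)$, so $D_S=4(\sqrt2-1)w\approx1.657w$. By (6), as $\ell/w\to0$ the clipped racetrack loses at least 17% less than the best raster.

Example 4. A regular polygon with $n\ge5$ sides and circumradius $r$. Taking for $S$ its centre gives $D\le2nr(1-\cos(\pi/n))\le\pi^2r/n$.

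Conversely, $h'$ jumps by the side length at each of the $n$ edge normals. For all but at most four of them, $h_S'$ is a single sinusoid on the two adjacent intervals of length $2\pi/n$. Each such pair of intervals contributes at least $cr/n^2$ to $D_S$. Therefore

$$\mathcal E_*\asymp\frac{\ell r}{n}+\ell^2\log\frac r\ell.$$

**Conclusion**

For a convex layer, a short acceleration length and a thin track, the least loss is governed by the geometric quantity $D$. For a fixed shape it has order $\ell$, unless the shape is a stadium. For a stadium it equals $(2\pi+o(1))\ell^2\log(w/\ell)$. Optimizing the motion along parallel lines, as proposed in [1], is within a constant factor of the best loss when $D$ is comparable to the width. For shapes close to a stadium, a change of trajectory reduces the loss by an arbitrarily large factor.

The constants in Theorem 1 have not been optimized, and the exact coefficient of $\ell$ is not determined for shapes other than stadiums. Nonconvex layers, and hard bounds on speed and acceleration in place of the functional (1), are not covered by these results.

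1. Mukanova B.G., Akhmetzhanov M.A., Azimova D.N. Regularization of the movement of a material point along a flat trajectory: application to robotics problems. arXiv preprint, July 2020.
2. Verscheure D., Demeulenaere B., Swevers J., De Schutter J., Diehl M. Time-optimal path tracking for robots: a convex optimization approach. IEEE Trans. Automat. Control 54 (2009).
3. Chen Y., Ding Y. Fast jerk-limited time-optimal path parameterization with global optimality certificates. arXiv:2612.21150.
4. Livesu M., Ellero S., Martínez J., Lefebvre S., Attene M. From 3D models to 3D prints: an overview of the processing pipeline. arXiv:1705.03811.
5. Zhao H. et al. Connected Fermat spirals for layered fabrication. ACM Trans. Graphics 35 (2016).
6. Huang W.H. Optimal line-sweep-based decompositions for coverage algorithms. Proc. IEEE ICRA, 2001.
7. Arkin E.M., Fekete S.P., Mitchell J.S.B. Approximation algorithms for lawn mowing and milling. Comput. Geom. 17 (2000).
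8. Arkin E.M., Bender M.A., Demaine E.D., Fekete S.P., Mitchell J.S.B., Sethia S. Optimal covering tours with turn costs. SIAM J. Comput. 35 (2005).
9. Bang T. A solution of the "plank problem". Proc. Amer. Math. Soc. 2 (1951).
10. Savla K., Bullo F., Frazzoli E. Traveling salesperson problems for a double integrator. IEEE Trans. Automat. Control 54 (2009).
11. Jin W., Kohn R.V. Singular perturbation and the energy of folds. J. Nonlinear Sci. 10 (2000).
12. DeSimone A., Kohn R.V., Müller S., Otto F. A compactness result in the gradient theory of phase transitions. Proc. Roy. Soc. Edinburgh A 131 (2001).
13. Jabin P.-E., Otto F., Perthame B. Line-energy Ginzburg–Landau models: zero-energy states. Ann. Sc. Norm. Super. Pisa (5) 1 (2002).
14. Lamy X., Marconi E. Stability of the vortex in micromagnetics and related models. arXiv preprint, 2022.
15. Peletier M.A., Veneroni M. Stripe patterns in a model for block copolymers. Math. Models Methods Appl. Sci. 20 (2010).
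16. Goldman M., Merlet B., Pegon M., Serfaty S. Compactness and structure of zero-states for unoriented Aviles–Giga functionals. J. Inst. Math. Jussieu 23 (2024).
17. De Philippis G., Rindler F. On the structure of $\mathcal A$-free measures and applications. Ann. of Math. 184 (2016).
18. De Lellis C., Ignat R. A regularizing property of the 2D-eikonal equation. Comm. Partial Differential Equations 40 (2015).
19. Bethuel F., Brezis H., Hélein F. Ginzburg–Landau Vortices. Birkhäuser, 1994.
20. Stein E.M. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, 1970.
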